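# Local exponential stability of the zero-moment direction hovering controller by a single linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the hovering controller of Michieletto, Cenedese, Zaccarian and Franchi for multi-rotor platforms that can produce any moment with zero net force. Their main theorem states that, for all positive gains, a circle of hovering equilibria is locally asymptotically stable. Its proof combines three Lyapunov functions, two uses of the invariance principle and a reduction theorem for nested sets. We show that one linearization suffices. When the translational errors are expressed in the frame of the desired attitude, the error dynamics has the same linear part at every point of the circle, and this linear part is block triangular with Hurwitz diagonal blocks. The argument also gives local exponential convergence to a single equilibrium. As in the original analysis, the feedforward term is the time derivative of the desired angular velocity. An appendix corrects the expansion of this derivative printed in the arXiv version.

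## 1 Introduction

Holding a fixed position is the basic task of a multi-rotor vehicle. Many non-linear controllers address it in two layers: a position loop requests a force, and an attitude loop turns the vehicle so that this force can be delivered. A stability proof must then account for the interaction between the layers.

Several techniques are available for this purpose. In [4], exponential stability of a geometric quadrotor controller is obtained from a composite Lyapunov function, under inequalities on the gains. That approach is extended in [5] to platforms whose moments induce spurious forces. Cascade and input-to-state stability arguments are used in [6], and sliding variables in [7]. These works concern control laws different from the one studied here.

For platforms with generically oriented propellers, Michieletto, Cenedese, Zaccarian and Franchi [2] designed a dynamic controller around a *zero-moment direction*, along which force can be exerted without moment. Its stability is the main result of [1]. The heading is left free, so the equilibria form a circle and none of them is asymptotically stable by itself. The proof in [1] introduces three nested sets, treats each with its own Lyapunov function, and joins the conclusions through a reduction theorem of El-Hawwary and Maggiore [3]. We know of no other proof for this controller.

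Our contribution is a direct proof of that theorem, with the same rank assumption, the same feedforward identity $\omega_{dd}=\dot\omega_d$, and arbitrary positive gains. We rotate the translational errors into the desired attitude frame. This removes the heading from the equations, and it adds only quadratic terms, because the frame stops turning when the errors vanish. What remains is to inspect one constant block triangular matrix. No intermediate stability result, invariance principle, reduction theorem or cascade theorem is needed, and the conclusion improves to local exponential stability.

The tools are classical. Writing errors in a moving frame to remove a symmetry is familiar from mobile robotics [8] and invariant tracking [9]; see [10] for recent work on symmetry and aerial vehicle error dynamics. The last step is the usual argument for Lyapunov's indirect method [11, Sec. 4.3], which we write out. The error variables and the cancellation in the force dynamics come from [1], and we rederive what we use. Comments on specific formulas of [1] refer to its arXiv version only.

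Section 2 fixes the notation and Section 3 gives the model. Section 4 recalls the controller and proves the theorem, and Section 5 concludes. The Appendix deals with the explicit form of the feedforward term and is not used in the proof.

## 2 Preliminaries and Notation

We write $|\cdot|$ for the Euclidean norm, $[a]_\times b=a\times b$, and $e_3=(0,0,1)^\top$. Quaternions are pairs $(\eta,\epsilon)\in\mathbb R\times\mathbb R^3$ with the product

$$
(\eta_1,\epsilon_1)\otimes(\eta_2,\epsilon_2)=\big(\eta_1\eta_2-\epsilon_1^\top\epsilon_2,\ \eta_1\epsilon_2+\eta_2\epsilon_1+\epsilon_1\times\epsilon_2\big)
$$

and identity $q_I=(1,0)$. A unit quaternion $q=(\eta,\epsilon)\in\mathbb S^3$ has inverse $(\eta,-\epsilon)$ and defines the rotation

$$
R(q)=I+2\eta[\epsilon]_\times+2[\epsilon]_\times^2. \tag{1}
$$

We have $R(q_1\otimes q_2)=R(q_1)R(q_2)$. If $\dot q=\frac12q\otimes(0,\omega)$, then $\frac{d}{dt}R(q)=R(q)[\omega]_\times$.

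A compact set is *stable* if, for each of its neighborhoods, all solutions starting sufficiently close to the set exist and remain in that neighborhood for all $t\ge0$. It is *(locally) asymptotically stable* if, in addition, all solutions starting sufficiently close converge to it. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

## 3 Multi-Rotor Model

The vehicle is a rigid body with mass $m>0$ and inertia $J=J^\top>0$, subject to gravity $g>0$. Its position and velocity in the world frame are $p$ and $v$, its attitude is $q\in\mathbb S^3$, and its angular velocity in the body frame is $\omega$. With $R:=R(q)$ and propeller inputs $u\in\mathbb R^n$, the dynamics is

$$
\begin{aligned}
\dot p&=v, & m\dot v&=-mge_3+RFu,\\
\dot q&=\tfrac12q\otimes(0,\omega), & J\dot\omega&=-\omega\times J\omega+Mu.
\end{aligned}\tag{2}
$$

The constant matrices $F,M\in\mathbb R^{3\times n}$ map the inputs to force and moment. Each column of $F$ is a positive multiple of a unit vector along a propeller axis, so $F\ne0$.

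## 4 Zero-moment Direction Controller

The goal is to bring the vehicle to rest at a given constant position $p_r$, with no prescribed final orientation. Sections 4.1 and 4.2 recall the design of [1,2]. The proof occupies Sections 4.3 and 4.4.

### 4.1 Main Assumption and Input Allocation

**Assumption 1.** $M(\ker F)=\mathbb R^3$. Equivalently, $\operatorname{rk}(M\bar F)=3$ for a matrix $\bar F$ whose columns span $\ker F$.

Under this assumption there exist $N\in\mathbb R^{n\times3}$ and $\bar u\in\mathbb R^n$ such that

$$
FN=0,\qquad MN=I,\qquad M\bar u=0,\qquad |F\bar u|=1. \tag{3}
$$

Indeed, take as columns of $N$ vectors of $\ker F$ that $M$ maps to the canonical basis. Then pick $u_0$ with $|Fu_0|=1$ and set $\bar u=u_0-NMu_0$.

We fix any pair satisfying (3). This covers the choice in [1], where $N$ is the generalized pseudo-inverse $M_K^\dagger$. The unit vector $d:=F\bar u$ is the zero-moment direction.

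### 4.2 Controller Scheme

The controller states are a desired attitude $q_d\in\mathbb S^3$ and a scalar thrust $f\neq0$. The gains $k_{pp},k_{pd},k_\Delta,k_{ap},k_{ad}$ are positive. With $R_d:=R(q_d)$, $e_p:=p-p_r$ and $e_v:=v$, define

$$
f_\Delta:=fR_dd-mge_3+k_{pp}e_p+k_{pd}e_v, \tag{4}
$$

$$
\nu:=\frac{k_{pd}k_{pp}}m e_p+\Big(\frac{k_{pd}^2}m-k_{pp}\Big)e_v-\Big(\frac{k_{pd}}m+k_\Delta\Big)f_\Delta. \tag{5}
$$

The controller states evolve according to

$$
\dot f=d^\top R_d^\top\nu,\qquad \dot q_d=\tfrac12q_d\otimes(0,\omega_d),\qquad \omega_d:=\frac1f\,d\times R_d^\top\nu. \tag{6}
$$

The attitude errors are $q_\Delta=(\eta_\Delta,\epsilon_\Delta):=q_d^{-1}\otimes q$ and $\omega_\Delta:=\omega-\omega_d$. The input is

$$
u=N\tau_r+\bar uf,\qquad \tau_r=-k_{ap}\epsilon_\Delta-k_{ad}\omega_\Delta+\omega\times J\omega+J\omega_{dd}, \tag{7}
$$

where $\omega_{dd}=\dot\omega_d$ is the derivative of $\omega_d$ along solutions. By (3), $Fu=fd$ and $Mu=\tau_r$.

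The vector $\omega_d$ depends only on $(p,v,q_d,f)$, whose derivatives do not involve $\tau_r$. Hence $\omega_{dd}$ is a smooth state feedback, and the closed loop is a smooth system in the state $s=(p,v,q,\omega,q_d,f)$ for $f\ne0$.

**Remark 1.** The identity $\omega_{dd}=\dot\omega_d$ is stated in [1, Sec. 4.2] and is the only property of $\omega_{dd}$ used in the stability analysis there. We take it as the definition. The expanded formula printed in [1] does not satisfy it. The Appendix gives the correct expansion and shows that the theorem would be false for the printed one.

The set to be stabilized is the compact set

$$
\mathcal Z_0:=\{s:\ q_\Delta=q_I,\ \ \omega_\Delta=f_\Delta=e_p=e_v=0,\ \ Rd=e_3\}. \tag{8}
$$

In [1] it is described in the coordinates $z=(q_\Delta,\omega_\Delta,f_\Delta,e_p,e_v,q)$. The map $s\mapsto z$ is smooth, and $s$ is recovered smoothly from $z$: first $q_d=q\otimes q_\Delta^{-1}$, then $f$ from (4), then $\omega=\omega_\Delta+\omega_d$. Stability therefore means the same in both descriptions.

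### 4.3 Error dynamics

For a world-frame vector $a$, write $\tilde a:=R_d^\top a$, so that

$$
\dot{\tilde a}=R_d^\top\dot a-\omega_d\times\tilde a. \tag{9}
$$

Our error vector is

$$
x:=(\tilde e_p,\ \tilde e_v,\ \tilde f_\Delta,\ \epsilon_\Delta,\ \omega_\Delta)\in\mathbb R^{15}.
$$

Let $w:=f(R-R_d)d$ be the force error caused by the attitude mismatch. By (2) and (4),

$$
m\dot e_v=-k_{pp}e_p-k_{pd}e_v+f_\Delta+w. \tag{10}
$$

By (6) and $|d|=1$,

$$
\frac{d}{dt}(fR_dd)=R_d\big((d^\top\tilde\nu)d+(d\times\tilde\nu)\times d\big)=\nu .
$$

Differentiating (4) and substituting (5) and (10) then gives

$$
\dot f_\Delta=\nu+k_{pp}e_v+k_{pd}\dot e_v=-k_\Delta f_\Delta+\frac{k_{pd}}m w. \tag{11}
$$

For the attitude, the product rule gives $2\dot q_\Delta=q_\Delta\otimes(0,\omega)-(0,\omega_d)\otimes q_\Delta$. We take the vector part of this identity, apply (9) to the translational errors, and insert (7) into (2). The result is the exact system

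$$
\begin{aligned}
\dot{\tilde e}_p&=\tilde e_v-\omega_d\times\tilde e_p,\\
\dot{\tilde e}_v&=\tfrac1m\big(-k_{pp}\tilde e_p-k_{pd}\tilde e_v+\tilde f_\Delta+\tilde w\big)-\omega_d\times\tilde e_v,\\
\dot{\tilde f}_\Delta&=-k_\Delta\tilde f_\Delta+\tfrac{k_{pd}}m\tilde w-\omega_d\times\tilde f_\Delta,\\
\dot\epsilon_\Delta&=\tfrac12\big(\eta_\Delta\omega_\Delta+\epsilon_\Delta\times\omega_\Delta\big)-\omega_d\times\epsilon_\Delta,\\
J\dot\omega_\Delta&=-k_{ap}\epsilon_\Delta-k_{ad}\omega_\Delta,
\end{aligned}\tag{12}
$$

where $\tilde w=f\,(R(q_\Delta)-I)d$.

**Remark 2.** The term $-\omega_d\times\epsilon_\Delta$ is missing from [1, Eq. (39)], and the attitude error is treated there as an autonomous subsystem. We keep this term. It is quadratic in $x$ and needs no separate treatment.

### 4.4 Stability analysis

We first check that $|x|$ measures closeness to $\mathcal Z_0$. For $r\ge0$, let

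$$
\mathcal N_r:=\{s:\ f>0,\ \eta_\Delta>0,\ |x|\le r\}.
$$

If $x=0$, then $q_\Delta=\pm q_I$ and, by (4), $fRd=mge_3$. Hence $\mathcal N_0=\mathcal Z_0$. On every $\mathcal N_r$, equation (4) and $|q_\Delta|=1$ give

$$
|f-mg|\le(1+k_{pp}+k_{pd})|x|,\qquad 0\le1-\eta_\Delta\le|x|^2. \tag{13}
$$

Fix $r_0>0$ so small that $f\ge mg/2$ and $\eta_\Delta\ge1/2$ on $\mathcal N_{r_0}$. From now on, $O(|x|^k)$ denotes a quantity bounded in norm by a constant times $|x|^k$ on all of $\mathcal N_{r_0}$. By (5) and (6), the vectors $\nu$, $\omega_d$ and $\omega=\omega_\Delta+\omega_d$ are $O(|x|)$.

It follows that the sets $\mathcal N_r$, $0<r\le r_0$, are closed and bounded. They are thus compact neighborhoods of $\mathcal Z_0$ that decrease to $\mathcal Z_0$ as $r\downarrow0$. In particular, *every neighborhood of $\mathcal Z_0$ contains one of them*.

**Lemma 1.** *On $\mathcal N_{r_0}$ we have $\dot x=Ax+O(|x|^2)$, where $A$ is a constant Hurwitz matrix.*

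*Proof.* Since $\omega_d=O(|x|)$, every cross product displayed in (12) is $O(|x|^2)$. By (1) and (13),

$$
\tilde w=-2mg[d]_\times\epsilon_\Delta+O(|x|^2),\qquad \eta_\Delta\omega_\Delta=\omega_\Delta+O(|x|^2).
$$

The expansion therefore holds with

$$
A=\left[\begin{array}{cc|c|cc}
0&I&0&0&0\\
-\frac{k_{pp}}mI&-\frac{k_{pd}}mI&\frac1mI&-2g[d]_\times&0\\ \hline
0&0&-k_\Delta I&-2gk_{pd}[d]_\times&0\\ \hline
0&0&0&0&\frac12I\\
0&0&0&-k_{ap}J^{-1}&-k_{ad}J^{-1}
\end{array}\right].
$$

This matrix is block upper triangular, and its middle diagonal block is $-k_\Delta I$. An eigenvalue $\lambda$ of the first block satisfies

$$
m\lambda^2+k_{pd}\lambda+k_{pp}=0.
$$

An eigenvector of the last block can be written as $(y,2\lambda y)$, with $y\in\mathbb C^3$, $|y|=1$ and $(2\lambda^2J+2k_{ad}\lambda I+k_{ap}I)y=0$. Multiplying by the conjugate transpose $y^*$ gives

$$
2(y^*Jy)\lambda^2+2k_{ad}\lambda+k_{ap}=0.
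$$

Both quadratics have positive real coefficients, so their roots have negative real part. $\diamondsuit$

We can now prove Theorem 1 of [1].

**Theorem 1.** *Let Assumption 1 hold. For every $p_r\in\mathbb R^3$ and all positive gains, the compact set $\mathcal Z_0$ is locally asymptotically stable for the plant (2) under the controller (4)–(7) with $\omega_{dd}=\dot\omega_d$. Moreover, there are $c,\gamma>0$ such that all solutions starting sufficiently close to $\mathcal Z_0$ satisfy*

$$
|x(t)|\le c\,e^{-\gamma t}|x(0)|,\qquad t\ge0. \tag{14}
$$

*Proof.* By Lemma 1, the matrix $P:=\int_0^\infty e^{A^\top t}e^{At}\,dt$ is well defined and positive definite, and $A^\top P+PA=-I$. Let $\alpha$ and $\beta$ be its smallest and largest eigenvalues, and let $V:=x^\top Px$. For a small enough $r_1\in(0,r_0]$,

$$
\dot V=-|x|^2+O(|x|^3)\le-\tfrac12|x|^2\le-\frac{V}{2\beta}\qquad\text{on }\mathcal N_{r_1}.
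$$

Thus (14) holds with $c=\sqrt{\beta/\alpha}$ and $\gamma=1/(4\beta)$ for as long as the solution stays in $\mathcal N_{r_1}$.

Let $0<r<r_1$, and let a solution start in $\mathcal N_{r/c}$. While it stays in $\mathcal N_{r_1}$, the bound confines it to $\mathcal N_r$, which is a compact subset of the interior of $\mathcal N_{r_1}$. So the solution exists for all $t\ge0$, remains in $\mathcal N_r$, and satisfies (14). Every neighborhood of $\mathcal Z_0$ contains some $\mathcal N_r$, so this proves both stability and convergence to $\mathcal Z_0$. $\diamondsuit$

### 4.5 Extension

Convergence to a circle of equilibria does not by itself exclude a slow, endless drift of the heading. The exponential bound does.

**Corollary 1.** *Under the hypotheses of Theorem 1, there is $C>0$ such that every solution starting sufficiently close to $\mathcal Z_0$ converges to a point $s_\infty\in\mathcal Z_0$, with*

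$$
|s(t)-s_\infty|\le C\,e^{-\gamma t}\operatorname{dist}(s(0),\mathcal Z_0).
$$

*In particular, $\mathcal Z_0$ is locally exponentially stable and the attitude tends to a constant.*

*Proof.* By (2), (6) and (10), the derivatives of $p,v,q,q_d,f$ are $O(|x|)$, and so is $\omega$ itself. Integrating (14) over $[t,\infty)$ shows that $s$ has a limit $s_\infty\in\mathcal Z_0$, and that $|s(t)-s_\infty|\le C'e^{-\gamma t}|x(0)|$ for a constant $C'$. Finally, $x$ is a smooth function of $s$ that vanishes on the compact set $\mathcal Z_0$. Near that set, $|x|$ is therefore at most a constant times $\operatorname{dist}(s,\mathcal Z_0)$. $\diamondsuit$

## 5 Conclusions

In the desired attitude frame, the hierarchy of the zero-moment direction controller appears as the block triangular form of one constant matrix. Under Assumption 1 and with the exact feedforward term, this gives local exponential stability of the hovering set for all positive gains, and convergence of the orientation. Like the theorem of [1], the result is local and does not account for input saturation.

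## Appendix A. The feedforward term

**Explicit expression.** Differentiate $f\omega_d=d\times\tilde\nu$ using (9). Since $d^\top\omega_d=0$ and $d^\top\tilde\nu=\dot f$, we have $d\times(\omega_d\times\tilde\nu)=\dot f\omega_d$. Hence

$$
\dot\omega_d=\frac1f\Big(d\times R_d^\top\dot\nu-2(d^\top\tilde\nu)\,\omega_d\Big). \tag{A.1}
$$

With $a=k_{pd}/m$ and $b=k_{pp}/m$, equations (5), (10) and (11) give

$$
\dot\nu=mb(b-a^2)e_p+ma(2b-a^2)e_v+(a^2-b+ak_\Delta+k_\Delta^2)f_\Delta-(b+ak_\Delta)w. \tag{A.2}
$$

Together, (A.1) and (A.2) express $\omega_{dd}$ as a function of the state.

**The printed expression.** Formulas (33)–(38) of [1] differ from (A.1)–(A.2) already at first order, and they contain an undefined factor $\xi$. To see that they cannot be taken literally, let

$$
m=k_{pp}=k_{pd}=k_{ad}=1,\qquad k_{ap}=2,\qquad k_\Delta=3,\qquad J=I.
$$

The coefficient of $\xi$ then vanishes, and the printed expression equals

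$$
\tfrac1g\,d\times(-2\tilde e_p-2\tilde e_v+12\tilde f_\Delta)+O(|x|^2).
$$

On the other hand,

$$
\dot\omega_d=\tfrac1g\,d\times(\tilde e_v+12\tilde f_\Delta-4\tilde w)+O(|x|^2).
$$

Using the printed expression in (7) thus adds $\frac1g\,d\times(4\tilde w-2\tilde e_p-3\tilde e_v)+O(|x|^2)$ to the last line of (12).

Let $y_1,y_2,y_3$ be the components of $\tilde e_p$, $\tilde f_\Delta$ and $2g\,\epsilon_\Delta\times d$ along a fixed unit vector orthogonal to $d$. In the linear part of the modified system they satisfy

$$
\ddot y_1+\dot y_1+y_1=y_2+y_3,\qquad \dot y_2+3y_2=y_3,\qquad \ddot y_3+\dot y_3-3y_3=-2y_1-3\dot y_1 .
$$

The characteristic polynomial is

$$
(\lambda^2+\lambda+1)(\lambda+3)(\lambda^2+\lambda-3)+(\lambda+4)(3\lambda+2).
$$

It equals $-1$ at $\lambda=0$ and $13$ at $\lambda=1$, so it has a positive root.

Near $\mathcal Z_0$, the modified equations form a smooth autonomous system in $x$. Indeed, $\eta_\Delta=\sqrt{1-|\epsilon_\Delta|^2}$, and (4) gives $f=d^\top h+\sqrt{g^2-|d\times h|^2}$ with $h:=\tilde f_\Delta-\tilde e_p-\tilde e_v$. Every small $x$ is attained, by choosing $q_d$ with $gR_d^\top e_3=fd-h$. An equilibrium of a $C^1$ system is unstable when its Jacobian has an eigenvalue with positive real part [11, Thm. 4.7]. So $\mathcal Z_0$ is unstable for these data under the printed formula, which justifies the reading adopted in Remark 1.

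## References

[1] G. Michieletto, A. Cenedese, L. Zaccarian, A. Franchi. Hierarchical non-linear control for multi-rotor asymptotic stabilization based on zero-moment direction. arXiv:1902.02496, 2019. Journal version: *Automatica* 117:108991, 2020.

[2] G. Michieletto, A. Cenedese, L. Zaccarian, A. Franchi. Nonlinear control of multi-rotor aerial vehicles based on the zero-moment direction. *IFAC-PapersOnLine* 50(1):13144–13149, 2017.

[3] M. I. El-Hawwary, M. Maggiore. Reduction theorems for stability of closed sets with application to backstepping control design. *Automatica* 49(1):214–222, 2013.

[4] T. Lee, M. Leok, N. H. McClamroch. Control of complex maneuvers for a quadrotor UAV using geometric methods on SE(3). arXiv:1003.2005.

[5] S. Orelli, M. Mizzoni, A. Franchi. Stability analysis of geometric control for a canonical class of underactuated aerial vehicles with spurious forces. arXiv:2602.10961.

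[6] D. Invernizzi, M. Lovera, L. Zaccarian. Dynamic attitude planning for trajectory tracking in underactuated VTOL UAVs. arXiv:1810.04494.

[7] B. T. Lopez. New insights into cascaded geometric flight control: from performance guarantees to practical pitfalls. arXiv:2512.24377.

[8] Y. Kanayama, Y. Kimura, F. Miyazaki, T. Noguchi. A stable tracking control method for an autonomous mobile robot. *Proc. IEEE Int. Conf. on Robotics and Automation*, 384–389, 1990.

[9] P. Martin, P. Rouchon, J. Rudolph. Invariant tracking. *ESAIM: Control, Optimisation and Calculus of Variations* 10(1):1–13, 2004.

[10] J. Welde, R. Link, P. van Goor. A weak notion of symmetry for control systems. arXiv:2609.34173.

[11] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.
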